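# The limits of seried-balanced Stackelberg production strategies: How to produce when size matters?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Stackelberg production game of Schlicher, Musegaas and Blok, a leader spreads resources over $n$ facilities, after which a follower attacks them. A seried-balanced strategy is optimal and can be found in linear time. We determine how far these results extend when a facility's production and destruction quantity grow as fixed rational powers $x^\alpha$ and $x^\beta$ of its resources $x$, with $\alpha>0$ and $\beta\ge0$. Balancedness and seriedness both hold only for the original exponents $(1,0)$. If $(\alpha-1)(\beta-1)<0$, the game is NP-hard. For all other exponents and every approximation ratio, we find the optimal order of the running time of deterministic algorithms on unsorted real input, in an algebraic model of computation. For instance, if $\alpha\le1$ and $0<\beta<1$, then ratio $\rho$ takes time $\Theta(n\log(2+n/\rho))$, so a linear time algorithm loses a factor $\Omega(n)$.

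## 1 Introduction

A government that expects its factories to be bombed has to decide how thinly to spread its production. Size affects this decision twice. A large factory may be more or less productive per resource than a small one, and it usually takes more bombs to destroy. We investigate how these two scale effects change the structure of an optimal production plan and the time needed to find one.

Schlicher, Musegaas and Blok (2020) study this problem without scale effects. In their game, a leader divides resources among facilities with linear production. A follower then divides a budget of destructive resources among these facilities, each of which has a constant destruction quantity. They prove that some optimal strategy is *balanced* (all used facilities are equally attractive targets) and *seried* (the used facilities are those with the highest production rates, whatever the follower's budget). This gives a linear time algorithm. Musegaas, Schlicher and Blok (2022) also obtain linear time when the leader has protection resources. The 2020 paper asks whether the game becomes hard if destruction quantities depend on production, and it expects seried-balanced strategies to fail under non-linear production.

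We settle both points for power laws. A facility $i$ with $x$ resources produces $p_ix^\alpha$ assets, and destroying it takes $a_ix^\beta$ destructive resources. Table 1 divides the exponents into four regions. Its running times refer to deterministic algorithms on unsorted real input, in the algebraic model of Section 2. NP-hardness refers to computing the optimal value from rational input.

| Region | Exponents | Balancedness | Seriedness | Exact solution |
|---|---|---|---|---|
| I | $\alpha\le1,\ \beta=0$ | exactly if $\alpha=1$ | yes | $\Theta(n)$ |
| II | $\alpha\ge1,\ \beta\ge1$ | yes | no | $\Theta(n)$ |
| III | $\alpha\le1,\ 0<\beta\le1$, not both $1$ | no | yes | $\Theta(n\log n)$ |
| IV | $(\alpha-1)(\beta-1)<0$ | exactly if $\beta=0$ | no | NP-hard |

*Table 1: Overview of the results.*

Our main contribution concerns Region III. There we prove an unconditional lower bound on the time needed for each approximation ratio, together with a matching algorithm. In particular, the best ratio attainable in linear time is $\Theta(n)$ if $\beta<1$ and $\Theta(n^{1-\alpha})$ if $\beta=1$. A loss of $\Omega(n)$ already arises when one size-dependent facility is added to the original game. We also determine the exact worst case loss of balanced strategies in all four regions.

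Two streams of literature are close to this work. The first studies the complexity of resource allocation. Continuous knapsack problems with S-shaped or convex returns are NP-hard (Ağralı and Geunes, 2009; Levi, Perakis and Romero, 2014), even for prescribed families of convex returns with saturation thresholds (Slavík and Švígler, 2026). Our hardness proof uses the same kind of encoding of Subset Sum. Our game has no thresholds, however, and is trivial without the follower, so the thresholds must come from the follower's best reply. Decision-dependent uncertainty is also known to make general robust linear programs hard (Nohadani and Sharma, 2018).

The second stream proves lower bounds by topological methods (Ben-Or, 1983). Deciding whether $k$ out of $n$ numbers coincide takes time $\Omega(n\log(n/k))$ (Björner, Lovász and Yao, 1992; Yao, 1997). We need a version with a gap, in which an algorithm only has to distinguish $k$ equal numbers from $n$ widely separated ones. We derive it from a counting argument for grid cubes that goes back to Vitushkin (see Yomdin and Comte, 2004; Friedland and Yomdin, 2014).

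Section 2 defines the game and the model of computation. Sections 3 and 4 treat the follower and the leader, and Section 5 concludes. The proofs are in the appendix.

## 2 The Stackelberg production game with scale effects

Fix rational exponents $\alpha>0$ and $\beta\ge0$, on which unspecified constants may depend. We write $z^+=\max\{z,0\}$ and $t(S)=\sum_{i\in S}t_i$, and we set $0^0=1$.

Each facility $i\in N=\{1,\dots,n\}$ has parameters $p_i,a_i>0$. By rescaling these parameters, we may give the leader one unit of resources. A *strategy for the leader* is then a vector $x\ge0$ with $x(N)\le1$. Its *support* is $S^x=\{i\mid x_i>0\}$.

The follower has a budget $R>0$ and observes $x$. A *strategy for the follower* is a vector $y$ with $y(N)\le R$ and $0\le y_i\le a_ix_i^\beta$. The production that survives is

$$\mathscr P(x,y)=\sum_{i\in S^x}p_ix_i^\alpha\Big(1-\frac{y_i}{a_ix_i^\beta}\Big).$$

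The leader maximizes $\mathscr P(x)=\min_y\mathscr P(x,y)$. We denote the optimal value by $V$ or $V(R)$. A strategy has *ratio* $\rho\ge1$ if $\mathscr P(x)\ge V/\rho$. The original game is the case $(\alpha,\beta)=(1,0)$.

**Example 1.** Let $\alpha=1$, $\beta=\frac12$, $p=(12,5)$, $a=(1,1)$ and $R=\frac43$. The strategy $x=(\frac9{25},\frac{16}{25})$ gives productions $(\frac{108}{25},\frac{16}5)$ and destruction quantities $(\frac35,\frac45)$. The reply $y=(\frac35,\frac{11}{15})$ leaves one twelfth of facility 2, so $\mathscr P(x,y)=\frac4{15}$. △

Our algorithms are deterministic, may use real constants, and receive the facilities in arbitrary order. They handle real numbers only through a fixed finite list of semialgebraic functions and tests. Each such *operation* takes unit time, as does reading an input number.

Our lower bounds hold for every such list. Our upper bounds use arithmetic, comparisons, rational powers, and the solution of semialgebraic problems of constant size, such as maximizing a function from a fixed family over an interval. The floor function is not available.

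We use the standard technique of *median search* (Balas and Zemel, 1980; Brucker, 1984). Consider a monotone sum of $n$ functions, each consisting of boundedly many pieces that are linear combinations of fixed rational powers. The point where the sum passes a given level can be found in time $O(n)$. One evaluates the sum at the median breakpoint, discards half of the breakpoints, merges the terms that have none left, and repeats.

## 3 Optimal strategy for the follower

For fixed $x$, the follower faces a continuous knapsack problem, as in the original game. The *destruction ratio* of $i\in S^x$ is $p_ix_i^{\alpha-\beta}/a_i$. We mostly use the dual problem, a familiar device in robust optimization (Bertsimas and Sim, 2003). Define

$$L(x,\lambda)=\sum_{i\in N}\min\{p_ix_i^\alpha,\ \lambda a_ix_i^\beta\}-\lambda R.$$

**Theorem 1.** *It is optimal for the follower to attack in non-increasing order of destruction ratio. Moreover, $\mathscr P(x)=\max_{\lambda\ge0}L(x,\lambda)$, this value can be computed in time $O(n)$, and the leader has an optimal strategy. These statements also hold if the exponents differ between facilities.*

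In Example 1 the destruction ratios are $\frac{36}5$ and $4$. Hence $y$ is optimal, and $\mathscr P(x)=L(x,4)=\frac4{15}$.

## 4 Optimal strategy for the leader

We proceed in four steps.

- We determine how much balanced strategies can lose (Section 4.1).
- We determine when one ranking of the facilities serves all budgets (Section 4.2).
- We prove the computational lower bounds (Section 4.3).
- We give the matching algorithms and state the main theorem (Section 4.4).

### 4.1 Limits of the class of balanced strategies

**Definition 1.** A strategy $x$ is *balanced* if $x(N)=1$ and all facilities in $S^x$ have the same destruction ratio. *Balancedness holds* for $(\alpha,\beta)$ if every game with these exponents has an optimal strategy that is balanced.

Let $V_b(R)$ be the best value of a balanced strategy. Put $\kappa(e)=n^{1-e}$ if $0<e<1$, and $\kappa(e)=1$ otherwise. The next theorem shows that $\alpha$ governs the loss in production, while $\beta$ governs the loss in the budget that can be withstood.

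**Theorem 2.**

*(i) Every game with $n$ facilities satisfies $V(\kappa(\beta)R)\le\kappa(\alpha)V_b(R)$.*

*(ii) If $c,c'>0$ satisfy $V(cR)\le c'V_b(R)$ for all games with $n$ facilities and all $R>0$, then $c\ge\kappa(\beta)$ and $c'\ge\kappa(\alpha)$.*

*In particular, balancedness holds if and only if $\alpha\ge1$ and $\beta\notin(0,1)$.*

**Example 2.** The balanced strategies in Example 1 are $(1,0)$, $(0,1)$ and $(\frac{25}{169},\frac{144}{169})$. Their total destruction quantities are $1$, $1$ and $\frac{17}{13}$, all less than $R$. So $V_b=0$, whereas $V\ge\frac4{15}$. △

### 4.2 Limits of the class of seried strategies

The original game ranks the facilities by production rate. We allow any ranking, which strengthens our negative results.

**Definition 2.** *Seriedness holds* for $(\alpha,\beta)$ if, for all $n$, $p$ and $a$, there is an ordering of $N$ such that for every $R>0$ the support of some optimal strategy is an initial segment.

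We first describe optimal strategies in Regions I and II. Let $B_i=p_i(1-R/a_i)^+$ be the value of investing everything in facility $i$.

**Lemma 1.**

*(i) In Region I, $V=0$ if $R\ge a(N)$. Otherwise, put $t_i=(a_i/p_i)^{1/\alpha}$ and $e_i=a_i/t_i$, and let $\pi>0$ solve $\sum_i(a_i-\pi t_i)^+=R$. It is optimal to divide all resources in proportion to $t_iu_i$, where*

$$u_i=\begin{cases}1&\text{if }e_i>\pi,\\ (e_i/\pi)^{1/(1-\alpha)}&\text{if }e_i\le\pi\text{ and }\alpha<1,\\ 0&\text{if }e_i\le\pi\text{ and }\alpha=1.\end{cases}$$

*(ii) In Region II, $\mathscr P(x)\le\sum_iB_ix_i$. Hence it is optimal to use a single facility.*

For Region III, put $h_i^\sigma(z)=\min\{p_iz^\alpha/\sigma,\ a_iz^\beta\}$ for $\sigma>0$. For a non-zero vector $\xi\ge0$ with $r=\xi(N)$ and $H=\sum_ih_i^\sigma(\xi_i)$, we have

$$\mathscr P(\xi/r)\ \ge\ L(\xi/r,\sigma r^{\beta-\alpha})=\sigma r^{-\alpha}(H-Rr^\beta).\tag{1}$$

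**Definition 3.** Let $\sigma,\mu>0$. A vector $\xi$ is *$(\sigma,\mu)$-priced* if each $\xi_i$ maximizes $h_i^\sigma(z)-\mu z$ over $z\ge0$.

**Lemma 2.** *In Region III, restrict the prices to $\mu=\beta$ if $\beta<1$, and to $\sigma=1$ if $\beta=1$. If $V>0$, then $V$ is the maximum of the right-hand side of (1) over these prices and their non-zero priced vectors.*

*These vectors are as follows. If $\beta<1$, put $w_i=a_i^{1/(1-\beta)}$, $s_i=\sigma w_i^{1-\alpha}/p_i$ and $\bar s=(\alpha/\beta)^{(\alpha-\beta)/(1-\beta)}$. Then*

$$\xi_i=\begin{cases}w_i&\text{if }s_i\le1,\\ w_is_i^{1/(\alpha-\beta)}&\text{if }1<s_i\le\bar s,\\ w_i\big(\alpha/(\beta s_i)\big)^{1/(1-\alpha)}&\text{if }s_i>\bar s,\end{cases}$$

*where the last expression is read as $0$ if $\alpha=1$. If $\beta=1$, then*

$$\xi_i=\begin{cases}(\alpha p_i/\mu)^{1/(1-\alpha)}&\text{if }\mu\le\alpha a_i,\\ (p_i/a_i)^{1/(1-\alpha)}&\text{if }\alpha a_i<\mu\le a_i,\\ 0&\text{if }\mu>a_i.\end{cases}$$

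*At a price where $\xi_i$ jumps to zero, every value in the jump is allowed.*

In Region IV, put $\theta=\frac{\alpha-1}{\alpha-\beta}\in(0,1)$. Every non-empty set of facilities can then be needed as a support, in a game in which only the budget varies.

**Lemma 3.** *In Region IV, let $t_i=2^{i-1}$, $p_i=t_i^{1-\alpha}$ and $a_i=t_i^{1-\beta}$. For every non-empty $S\subseteq N$, the game with $R=\theta\,t(S)^{1-\beta}$ has a unique optimal strategy, and its support is $S$.*

**Example 3.** Let $\alpha=2$, $\beta=0$, $p=(1,\frac12,\frac14)$ and $a=(1,2,4)$. As $R$ runs through $\frac12,1,\frac32,\dots,\frac72$, the optimal support runs through $\{1\},\{2\},\{1,2\},\{3\},\{1,3\},\{2,3\},\{1,2,3\}$. △

**Theorem 3.** *Seriedness holds exactly in Regions I and III. Consequently, $(1,0)$ is the only pair of exponents for which both balancedness and seriedness hold.*

### 4.3 Lower bounds for finding a strategy for the leader

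In Lemma 3, the follower's budget selects the total weight $t(S)$ of the support. With general weights, this encodes Subset Sum.

**Lemma 4.** *For every fixed pair of exponents in Region IV, it is NP-hard to decide whether $V\ge v$, given rational $p$, $a$, $R$ and $v$.*

For Region III, define

$$\gamma=\begin{cases}1&\text{if }\beta<1,\\ 1-\alpha&\text{if }\beta=1.\end{cases}$$

We also consider the *decoy game*, for which we set $\gamma=1$. This is the original game with one extra facility, whose production and destruction quantity are both proportional to its resources. In these games, the value reveals whether many of $n$ given numbers coincide.

**Lemma 5.** *Consider Region III or the decoy game. There are constants $C_1,C_2>0$, and for every $n$ a number $M>1$, with the following property. Given $0<\zeta<1/n$, any $z\in[\zeta,1/n]^n$ can be converted in time $O(n)$ into a game with at most $n+1$ facilities such that*

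*(i) $V\le C_1$ if every two coordinates of $z$ differ by a factor of at least $M$;*

*(ii) $V\ge C_2k^\gamma$ if $k$ coordinates of $z$ coincide.*

The next example shows the idea.

**Example 4.** Let $R=1$, and let a very productive decoy have destruction quantity $x_0$. With all of the leader's resources, it exactly absorbs the follower's budget. Add ordinary facilities with $p_i=1/z_i$ and $a_i=z_i$. Moving the best amount of resources from the decoy to facility $i$ raises $L(x,\lambda)$ by $\lambda z_i(1-\lambda z_i)^+$. This gain is substantial only if $\lambda$ is of order $1/z_i$. Thus the gains of equal numbers add up, while those of widely separated numbers do not. △

The second ingredient is a lower bound that tolerates the gap between (i) and (ii).

**Lemma 6.** *Let $K\ge1$ and $c_0<\dots<c_K$, and suppose that membership in $A\subseteq\mathbb R^n$ can be decided in time $T$. Assume that*

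*(i) $A$ meets each of the $K^n$ boxes $\prod_i[c_{j_i-1},c_{j_i}]$;*

*(ii) no point of $A$ has more than $n/2$ coordinates in $\{c_0,\dots,c_K\}$.*

*Then $n+T=\Omega(n\log K)$, with a constant that depends only on the list of operations.*

### 4.4 Algorithms that match the lower bounds

In Region III, an optimal strategy can be found by sorting the breakpoints in Lemma 2 and sweeping through them. To trade accuracy for time, we replace the objective by a function of one variable that is built from monotone terms.

If $\beta<1$, put

$$W=R^{1/(1-\beta)},\qquad \omega_i(\sigma)=\frac1{1-\beta}\max_{z\ge0}\{h_i^\sigma(z)-\beta z\}.$$

If $\beta=1$, put $W=0$ and $\delta_i=1-R/a_i$, and let $\omega_i(\sigma)$ be $p_i^{1/(1-\alpha)}$ for $\sigma\le\delta_i$ and $0$ otherwise.

In both cases $\omega_i$ is non-increasing on $(0,\infty)$. It has at most two breakpoints, and its pieces are linear combinations of fixed powers of $\sigma$ (by Lemma 2 if $\beta<1$). Let $\chi(D)=D(W+D)^{-\alpha}$ for $D>0$, and $\chi(D)=0$ otherwise. Define

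$$G(\sigma)=\sum_i\omega_i(\sigma),\qquad Q(\sigma)=\sigma\,\chi(G(\sigma)-W).$$

**Lemma 7.** *In Region III there is a constant $C$ such that $V\le C\sup_\sigma Q(\sigma)$. Moreover, given $\sigma$, a strategy $x$ with $\mathscr P(x)\ge Q(\sigma)/C$ can be computed in time $O(n)$.*

Algorithm 1 sorts the breakpoints only into groups of size $k$, and treats the facilities within a group separately.

> **Algorithm 1: Finding a strategy with ratio $O(k^\gamma)$**
>
> *Input:* a game in Region III and an integer $1\le k\le n$.
>
> 1. If $Q\equiv0$, return any strategy. Otherwise, find $\bar\sigma$ such that $G(\bar\sigma)\ge W$ and $Q=0$ on $(\bar\sigma,\infty)$.
> 2. Cut $(0,\bar\sigma]$ into $O(n/k)$ intervals $(\sigma',\sigma'']$, each with at most $k$ breakpoints in its interior, counted with multiplicity.
> 3. For each interval, let $I$ consist of the facilities with a breakpoint in its interior. Put $D_i(\sigma)=\omega_i(\sigma)-\omega_i(\sigma'')$ for $i\in I$, and $D_0=G-W-\sum_{i\in I}D_i$.
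> 4. For each interval and each $j\in I\cup\{0\}$, find a point at which the score $\sigma\chi(D_j(\sigma))$ is at least half of its supremum over the interval.
> 5. Return the strategy of Lemma 7 for the point with the highest score.

Let $T(n,\rho)$ be the least worst case time in which a strategy with ratio $\rho$ can be found for games with at most $n$ facilities, in the model of Section 2. We can now state the main result.

**Theorem 4.** *The following statements hold uniformly in $\rho\ge1$.*

*(i) In Regions I and II, $T(n,\rho)=\Theta(n)$.*

*(ii) In Region III,*

$$T(n,\rho)=\Theta\Big(n\log\Big(2+\frac n{\rho^{1/\gamma}}\Big)\Big).$$

*The lower bound also holds for the decoy game.*

*(iii) In Region IV, computing $V$ from rational input is NP-hard.*

The lower bound in (ii) needs unsorted input, since the sweep takes linear time once the breakpoints are sorted. The original game can be solved without sorting, by (i). In Region III, even ratio $n^{\gamma-\varepsilon}$, for a fixed $0<\varepsilon<\gamma$, takes time $\Omega(n\log n)$.

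## 5 Conclusions

We determined how far seried-balanced strategies and linear time algorithms extend to Stackelberg production games with power-law scale effects. Balancedness and seriedness hold together only for the original exponents. Opposite scale effects make the game NP-hard. For all other exponents, we found the optimal trade-off between time and accuracy in our deterministic algebraic model.

Three questions remain. First, our reduction in Region IV gives only weak NP-hardness, and we have not determined the approximability there. Second, the lower bound in Region III uses numbers of very different magnitudes, and it does not cover randomized algorithms or algorithms that can round. Third, it would be interesting to know how production capacities change Table 1.

## Appendix

Since $L(x,\lambda)$ is non-decreasing in $x$, we may assume $x(N)=1$ whenever we maximize it.

### Proof of Theorem 1

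Write $f_i=p_ix_i^\alpha$ and $g_i=a_ix_i^\beta$. For a reply $y$, let $\phi_i=y_i/g_i$, with $\phi_i=0$ if $g_i=0$. For every $\lambda\ge0$,

$$\mathscr P(x,y)\ \ge\ \sum_i\big((1-\phi_i)f_i+\phi_i\lambda g_i\big)-\lambda R\ \ge\ L(x,\lambda).$$

Let $y$ be the greedy reply. If it destroys all of $S^x$, then $\mathscr P(x,y)=0=L(x,0)$. Otherwise it spends the whole budget, and both inequalities are equalities when $\lambda$ is the destruction ratio of the first facility that is not fully destroyed. This ratio is found by median search.

Finally, let $\phi$ be the optimal destroyed fractions for $x$, and let $0<\varepsilon<1$. As $R>0$, the fractions $(1-\varepsilon)\phi$ are affordable for all strategies near $x$. Hence $\mathscr P$ is upper semicontinuous and attains its maximum. ∎

### Proof of Theorem 2

**Step 1: Proving (i).** Write $B=V_b(R)$, and fix $x$ and $\lambda$.

*Case 1: $\beta>0$.* Theorem 1, applied to the strategy that uses only facility $i$, gives $\min\{p_i,\lambda'a_i\}\le B_i+\lambda'R$ for all $\lambda'\ge0$. If $x_i>0$, take $\lambda'=\lambda x_i^{\beta-\alpha}$ and multiply by $x_i^\alpha$ to get

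$$\min\{p_ix_i^\alpha,\lambda a_ix_i^\beta\}\le B_ix_i^\alpha+\lambda Rx_i^\beta.\tag{2}$$

This also holds if $x_i=0$. We have $B_i\le B$, and $\sum_ix_i^e\le\kappa(e)$ for all $e>0$. So the left-hand sides of (2) sum to at most $\kappa(\alpha)B+\lambda\kappa(\beta)R$. Theorem 1 with budget $\kappa(\beta)R$ gives the claim.

*Case 2: $\beta=0$.* Put $t_i=(a_i/p_i)^{1/\alpha}$. The balanced strategy on $S$ gives $t_i/t(S)$ to each $i\in S$ and has value $(a(S)-R)^+/t(S)^\alpha$. Hence $a(S)\le R+B\,t(S)^\alpha$.

Let $\tau_i=\min\{x_i/t_i,\lambda^{1/\alpha}\}$, and renumber so that $\tau_1\ge\dots\ge\tau_n\ge\tau_{n+1}=0$. With $S_k=\{1,\dots,k\}$, summation by parts gives

$$L(x,\lambda)=\sum_ka(S_k)(\tau_k^\alpha-\tau_{k+1}^\alpha)-\lambda R\ \le\ B\sum_kt(S_k)^\alpha(\tau_k^\alpha-\tau_{k+1}^\alpha).$$

Put $d_k=t(S_k)(\tau_k-\tau_{k+1})$ and $v_k=t(S_k)\tau_{k+1}$. The $k$th term of the last sum is $(v_k+d_k)^\alpha-v_k^\alpha$, and $\sum_kd_k=\sum_it_i\tau_i\le1$.

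If $\alpha<1$, this term is at most $d_k^\alpha$, so the sum is at most $n^{1-\alpha}$. If $\alpha\ge1$, we use $v_k\le\sum_{j>k}d_j$. By convexity, the term is at most $(\sum_{j\ge k}d_j)^\alpha-(\sum_{j>k}d_j)^\alpha$, so the sum is at most $1$.

**Step 2: Proving (ii).** We use two facts. First, $\mathscr P(x)>0$ exactly if $\sum_{i\in S^x}a_ix_i^\beta>R$. Second, $\mathscr P(x)$ increases to $\sum_ip_ix_i^\alpha$ as $R\downarrow0$. Taking $R=\sup_x\sum_{i\in S^x}a_ix_i^\beta$ shows that $c\ge1$. Letting $R\downarrow0$ shows that $c'\ge1$.

Now suppose that the numbers $a_i/p_i$ differ pairwise by a factor of at least $M>1$. In a balanced strategy, all coordinates but the largest are then at most $M^{-1/|\alpha-\beta|}$, and they are zero if $\alpha=\beta$. So for each $e>0$, balanced strategies satisfy $\sum_ix_i^e\le1+o(1)$ uniformly as $M\to\infty$.

If $\alpha<1$, take $p_i=1$ and $a_i=M^i$. Then $V_b(R)\le1+o(1)$ for all $R$, while the value of the uniform strategy tends to $n^{1-\alpha}$ as $R\downarrow0$. Hence $c'\ge n^{1-\alpha}$.

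If $0<\beta<1$, take $a_i=1$, $p_i=M^i$ and any $R>1$. For large $M$ we have $V_b(R)=0$, and so $V(cR)=0$. The uniform strategy then gives $cR\ge n^{1-\beta}$. Let $R\downarrow1$. ∎

### Proof of Lemma 1

(i) The case $R\ge a(N)$ is clear. Otherwise, let $r=\sum_it_iu_i$, $x_i=t_iu_i/r$ and $y_i=(a_i-\pi t_i)^+$. The reply $y$ spends the whole budget on facilities with $u_i=1$, which have the highest destruction ratio. So $\mathscr P(x)=\mathscr P(x,y)$.

Since $\beta=0$, the reply $y$ is feasible against every strategy $x'$, and

$$\mathscr P(x',y)=\sum_ip_i\min\{1,\pi/e_i\}(x_i')^\alpha.$$

This function is concave. As $p_it_i^{\alpha-1}=e_i$, its partial derivatives at $x$ equal $\alpha r^{1-\alpha}\pi$ on $S^x$. Facilities outside $S^x$ occur only if $\alpha=1$, and their partial derivatives are $e_i\le\pi$. So $x$ maximizes the function, and $\mathscr P(x')\le\mathscr P(x',y)\le\mathscr P(x)$.

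(ii) Sum (2), and use $x_i^\alpha\le x_i$ and $\sum_ix_i^\beta\le1$. ∎

### Proof of Lemma 2

By (1), no vector gives more than $V$. Choose $x$ and $\lambda$ with $x(N)=1$ and $L(x,\lambda)=V>0$. Then $\lambda>0$, and $x$ maximizes the concave function $\sum_ih_i^\lambda(x_i)$ over all strategies. By Lagrangian duality, $x$ maximizes $\sum_i(h_i^\lambda(x_i)-\mu_0x_i)$ over $\mathbb R^n_{\ge0}$ for some $\mu_0\ge0$. The functions $h_i^\lambda$ are unbounded, so $\mu_0>0$.

For $r>0$ and $\sigma=\lambda r^{\alpha-\beta}$ we have

$$h_i^\sigma(rz)=r^\beta h_i^\lambda(z).\tag{3}$$

Hence $rx$ is $(\lambda r^{\alpha-\beta},\mu_0r^{\beta-1})$-priced, and it gives the value $V$ in (1). If $\beta<1$, choose $r$ such that the second price is $\beta$. If $\beta=1$, then $\alpha<1$, and we choose $r$ such that the first price is $1$.

It remains to verify the formulas. For $\beta<1$,

$$h_i^\sigma(w_iu)-\beta w_iu=w_i\big(\min\{u^\alpha/s_i,u^\beta\}-\beta u\big).$$

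The function $u^\beta-\beta u$ is maximal at $u=1$, where the second branch of the minimum is active if $s_i\le1$. For $\alpha\ne\beta$, the branches cross at $u=s_i^{1/(\alpha-\beta)}$, with slopes $\alpha u^{\beta-1}$ and $\beta u^{\beta-1}$. These slopes enclose $\beta$ exactly if $1\le s_i\le\bar s$. For $s_i>\bar s$, the maximizer is that of $u^\alpha/s_i-\beta u$.

For $\beta=1$, the branches of $h_i^1$ cross at $(p_i/a_i)^{1/(1-\alpha)}$, with slopes $a_i$ and $\alpha a_i$. Comparing these slopes with $\mu$ gives the formula. In both cases the maximizer is unique, unless a linear branch has slope $\mu$. This happens exactly at the jumps. ∎

### Proof of Lemma 3

First let the $t_i>0$ be arbitrary, with $p_i=t_i^{1-\alpha}$ and $a_i=t_i^{1-\beta}$. For $\lambda>0$, write $\lambda=\tau^{\alpha-\beta}$ and $x_i=\tau t_iu_i$. Then $\lambda^\theta=\tau^{\alpha-1}$, and

$$L(x,\lambda)=\lambda^\theta x(N)-\lambda R-\tau^\alpha\sum_it_iE(u_i),\qquad E(u)=u-\min\{u^\alpha,u^\beta\}.\tag{4}$$

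One exponent is above $1$ and the other is below $1$. So $E\ge0$, with equality exactly at $0$ and $1$.

Now let $t_i=2^{i-1}$ and $R=\theta\,t(S)^{1-\beta}$. The strictly concave function $\lambda^\theta-\lambda R$ has a positive maximum, attained only where $\lambda^{1-\theta}=\theta/R$. As $\lambda^{1-\theta}=\tau^{1-\beta}$, this means $\tau=1/t(S)$. By (4), $L(x,\lambda)$ reaches this maximum exactly if, in addition, $x(N)=1$ and all $u_i\in\{0,1\}$. Then $\sum_it_iu_i=t(S)$. Binary expansions are unique, so the indicator vector of $S$ is the only solution. ∎

### Proof of Theorem 3

If $V=0$, every strategy is optimal. So in Regions I and III we may assume $V>0$.

In Region I, order the facilities by non-increasing $e_i$ and apply Lemma 1(i).

In Region III, take an optimal priced vector from Lemma 2. If $\alpha,\beta<1$, its support is $N$. Otherwise, order the facilities by non-increasing $p_i$ if $\alpha=1$, and by non-increasing $a_i$ if $\beta=1$. Facilities above a threshold are used, and those below it are not. For facilities at the threshold, $h_i^\sigma$ has slope $\mu$ on the interval of allowed values. We can therefore refill them in the chosen order without changing $r$ or $H$ in (1).

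In Region II, take $p=(2,1)$ and $a=(1,2)$. Then $(B_1,B_2)$ equals $(1,\frac34)$ for $R=\frac12$ and $(0,\frac12)$ for $R=1$. By Lemma 1(ii), the only optimal supports are $\{1\}$ and $\{2\}$, respectively. They cannot both be initial segments. In Region IV, Lemma 3 gives the same contradiction.

The last statement now follows from Theorem 2. ∎

### Proof of Lemma 4

Consider a Subset Sum instance with positive integers $m_1,\dots,m_n$ and target $m$. Put $t_i=m_i/m$, $p_i=t_i^{1-\alpha}$, $a_i=t_i^{1-\beta}$, $R=\theta$ and $v=1-\theta$.

**Step 1: Establishing a gap.** If $t(S)=1$ for some $S$, then (4), with $\tau=1$ and $u$ the indicator vector of $S$, gives $V\ge v$.

Conversely, suppose that $x(N)=1$ and $L(x,\lambda)\ge v-\delta$, where $\delta$ is below a sufficiently small constant. Then $\lambda>0$, and (4) gives

$$\big(1-\theta+\theta\lambda-\lambda^\theta\big)+\tau^\alpha\sum_it_iE(u_i)\le\delta.$$

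The first term is strictly convex in $\lambda$. It has minimum $0$ at $\lambda=1$, where its second derivative is positive. Hence $|\tau-1|=O(\sqrt\delta)$.

The quotient $E(u)/\operatorname{dist}(u,\{0,1\})$ is continuous and positive on $(0,1)\cup(1,\infty)$, and it has positive one-sided limits at $0$, $1$ and $\infty$. So it is bounded away from zero, and $\sum_it_i\operatorname{dist}(u_i,\{0,1\})=O(\delta)$.

Since $\sum_it_iu_i=1/\tau$, the set $S=\{i\mid u_i\ge\frac12\}$ satisfies $|t(S)-1|=O(\sqrt\delta)$. In a no-instance, $|t(S)-1|\ge1/m$. Therefore every no-instance has $V\le v-c/m^2$, for a constant $c>0$.

**Step 2: Making the data rational.** Round each $p_i$ and $a_i$ up to a rational number, by a factor of at most $1+\eta\le2$. Let $L'$ be the resulting function. By (4),

$$L\le L'\le L+\eta\lambda^\theta\qquad\text{and}\qquad L'\le2\lambda^\theta-\theta\lambda.$$

By the last inequality, $\lambda$ is bounded by a constant wherever $L'>0$. So the value does not decrease, and it increases by $O(\eta)$. Take $\eta=c'/m^2$ for a sufficiently small constant $c'>0$. The rounded game has value at least $v$ exactly for yes-instances. As the exponents are fixed rationals, the rounding takes polynomial time. ∎

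### Proof of Lemma 5

We take $R=1$. In each of two cases we prove (ii) and show that

$$L(x,\lambda)\le\sum_{i=1}^nb(\lambda z_i)\qquad\text{for all }x\text{ and all }\lambda>0.\tag{5}$$

Here $b\ge0$ is a bounded function, depending only on the exponents, that tends to $0$ at both $0$ and $\infty$.

This implies (i). Indeed, choose $0<\ell_0<\ell_1$ such that $b\le1/n$ outside $[\ell_0,\ell_1]$, and take $M>\ell_1/\ell_0$. At most one of the numbers $\lambda z_i$ then lies in this interval, so $V\le1+\sup b$.

*Case 1: $\beta<1$, including the decoy game.* Put $\beta_0=\beta$ in Region III. In the decoy game, put $(\alpha,\beta,\beta_0)=(1,0,1)$. Let $p_i=z_i^{-\alpha}$ and $a_i=z_i^{1-\beta}$ for $1\le i\le n$. Add a facility $0$ with production $(2/\zeta)x_0^\alpha$ and destruction quantity $x_0^{\beta_0}$.

By concavity, facility $0$ contributes at most $\lambda x_0^{\beta_0}\le\lambda-\lambda\beta_0\sum_{i\ge1}x_i$ to $L$. Substituting $x_i=z_iu_i$ gives (5) with

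$$b(\ell)=\sup_{u\ge0}\big(\min\{u^\alpha,\ell u^\beta\}-\beta_0\ell u\big).$$

The expression in brackets is positive only if $u<u_0:=\beta_0^{-1/(1-\beta)}$ and $\beta_0\ell u<u_0^\alpha$. Hence

$$b(\ell)\le\min\Big\{u_0^\alpha,\ \ell u_0^\beta,\ \big(u_0^\alpha/(\beta_0\ell)\big)^\alpha\Big\},$$

so $b$ has the required properties.

Suppose that $k$ coordinates equal $\bar z$. Give $\bar z/2$ to each of these facilities and the rest to facility $0$. Take $\lambda=2^{\beta-\alpha}/\bar z\le2/\zeta$. Each of the $k$ facilities contributes $2^{-\alpha}$. As $\alpha,\beta_0\le1$, facility $0$ contributes at least $\lambda x_0=\lambda-k2^{\beta-\alpha-1}$. Thus $V\ge2^{-\alpha}(1-2^{\beta-1})k$.

*Case 2: $\beta=1$.* Here $\alpha<1$. Let $p_i=1/z_i$ and $a_i=1+z_i$. Since $x(N)\le1$,

$$L(x,\lambda)\le\sum_i\Big(\min\{x_i^\alpha/z_i,\ \lambda(1+z_i)x_i\}-\lambda x_i\Big).$$

With $\ell=\lambda z_i$, the $i$th term is at most $\ell x_i$, and it is positive only if $x_i<\ell^{-1/(1-\alpha)}$. So (5) holds with $b(\ell)=\min\{\ell,\ell^{-\alpha/(1-\alpha)}\}$.

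If $k$ coordinates equal $\bar z$, divide the resources equally among these facilities. They produce $k^{1-\alpha}/\bar z$ in total, and a fraction $\bar z/(1+\bar z)$ survives. Thus $V\ge k^{1-\alpha}/2$. ∎

### Proof of Lemma 6

**Step 1: Bounding the number of components.** We use the Milnor–Thom bound in the form of Ben-Or (1983). A subset of $\mathbb R^m$ defined by polynomial equations and $h$ strict or weak polynomial inequalities, all of degree at most $d$ with $d\ge2$, has at most $d(2d-1)^{m+h-1}$ connected components.

Each outcome of a test, and the graph of each function in our list, is a finite union of sets defined by such systems. Introduce a variable for each computed number, and enumerate the computation paths and the choices of systems along them. This writes $A$ as a union of $2^{O(T)}$ projections of sets, each defined by $O(T)$ conditions of bounded degree in $O(n+T)$ variables.

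Projections do not increase the number of components. So $A$ has at most $2^{O(n+T)}$ components. The same bound holds for $A\cap F$, for every affine subspace $F$ obtained by fixing coordinates.

**Step 2: Assigning a component to each box.** Call $c_0,\dots,c_K$ the grid values. For each box $X$, choose a point $z\in A\cap X$ with as many coordinates at grid values as possible. Let $F$ be the subspace obtained by fixing exactly these coordinates, and let $Z$ be the component of $A\cap F$ that contains $z$.

The point $z$ lies in the relative interior of $X\cap F$. The relative boundary of $X\cap F$ contains no point of $A$, because such a point would have one more coordinate at a grid value. As $Z$ is connected, it lies in the relative interior of $X\cap F$.

Consequently, $(F,Z)$ determines the interval of $X$ in every free coordinate, and it leaves at most two options in every fixed coordinate. So at most $2^n$ boxes receive the same pair.

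**Step 3: Counting.** By (ii), at most $2^n(K+1)^{n/2}$ subspaces $F$ occur. Therefore

$$K^n\le2^n\cdot2^n(K+1)^{n/2}\cdot2^{O(n+T)}.$$

As $K+1\le2K$, we obtain $K^{n/2}\le2^{O(n+T)}$. ∎

### Proof of Lemma 7

Note that $\chi$ is non-decreasing, because $\alpha\le1$. The first statement is trivial if $V=0$, and the second is trivial if $Q(\sigma)=0$. We exclude these cases and write $G=G(\sigma)$.

*Case 1: $\beta<1$.* Choose $x$ and $\lambda>0$ with $L(x,\lambda)=V$ and $x(N)=1$. Put

$$H_0=\sum_ih_i^\lambda(x_i)=R+V/\lambda,\qquad r=H_0^{1/(1-\beta)}>W,\qquad \sigma=\lambda r^{\alpha-\beta}.$$

By (3), $(1-\beta)G\ge r^\beta H_0-\beta r=(1-\beta)r$. Hence

$$Q(\sigma)\ge\sigma\chi(r-W)=\lambda(H_0-Wr^{-\beta})\ge\lambda(H_0-R)=V.$$

For the second statement, compute a $(\sigma,\beta)$-priced vector $\xi$ from Lemma 2. It is non-zero, since $G>W$. With $r$ and $H$ as in (1), we have $H=(1-\beta)G+\beta r$. The inequality of arithmetic and geometric means gives $H\ge G^{1-\beta}r^\beta$, so

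$$1-\frac{Rr^\beta}H\ \ge\ 1-\Big(\frac WG\Big)^{1-\beta}\ \ge\ (1-\beta)\Big(1-\frac WG\Big).$$

Moreover, $H\ge((1-\beta)G)^{1-\alpha}(\beta r)^\alpha\ge\beta(1-\beta)G^{1-\alpha}r^\alpha$. Substituting both bounds in (1) yields $\mathscr P(\xi/r)\ge\beta(1-\beta)^2Q(\sigma)$.

*Case 2: $\beta=1$.* Now $Q(\sigma)=\sigma G^{1-\alpha}$. Put $q=1/(1-\alpha)$ and $Q^*=\sup Q$, so that $G(\sigma)\le(Q^*/\sigma)^q$. For any $x$ and $\lambda>0$, we have $L(x,\lambda)\le\sum_id_i$, where

$$d_i=\min\{p_ix_i^\alpha,\lambda a_ix_i\}-\lambda Rx_i.$$

By Hölder's inequality, the facilities with $\delta_i\ge\frac12$ contribute at most $G(\frac12)^{1-\alpha}\le2Q^*$.

Let $J$ consist of the other facilities with $d_i>0$. For $i\in J$ we have $R<a_i<2R$, and so $d_i\le\lambda a_i\delta_ix_i\le2\lambda R\delta_ix_i$. Also, $d_i>0$ implies $x_i<(p_i/(\lambda R))^q$. Therefore

$$\sum_{i\in J}\delta_ix_i=\int_0^\infty\sum_{i\in J:\,\delta_i\ge\sigma}x_i\,d\sigma\le\int_0^\infty\min\Big\{1,\Big(\frac{Q^*}{\lambda R\sigma}\Big)^q\Big\}\,d\sigma=\frac{Q^*}{\alpha\lambda R}.$$

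It follows that $V\le(2+2/\alpha)Q^*$.

For the second statement, let $x_i=p_i^q/G$ if $\delta_i\ge\sigma$, and $x_i=0$ otherwise. Take $\lambda=(1-\sigma)G^{1-\alpha}/R$. On the support, $p_ix_i^\alpha=G^{1-\alpha}x_i\le\lambda a_ix_i$. Hence $L(x,\lambda)=G^{1-\alpha}-\lambda R=Q(\sigma)$. ∎

### Proof of Theorem 4

Statement (i) follows from Lemma 1, where $\pi$ is found by median search. Statement (iii) follows from Lemma 4. We prove (ii) in three steps.

**Step 1: The lower bound.** Suppose that an algorithm attains ratio $\rho$ in time $T$ on games with at most $n+1$ facilities. Take $C_1$, $C_2$ and $M$ from Lemma 5, and put

$$k_0=(C_1\rho/C_2)^{1/\gamma},\qquad K=\lfloor n/(2k_0)\rfloor-1.$$

If $K<2$, then $n/\rho^{1/\gamma}$ is bounded, and the time needed to read the input gives the claim. Otherwise, put $c_j=M^{(n+1)(j-K)}/n$ for $0\le j\le K$, and let $\zeta=c_0$.

For $z\in[c_0,c_K]^n$, let $x(z)$ be the output of the algorithm on the game of Lemma 5. Define

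$$A=\{z\in[c_0,c_K]^n\mid\mathscr P(x(z))\le C_1\}.$$

By Theorem 1, membership in $A$ can be decided in time $T+O(n)$, after adding arithmetic, comparisons and the required powers to the list of operations.

We verify the two conditions of Lemma 6. The box with indices $j_1,\dots,j_n$ contains the point $z_i=c_{j_i-1}M^i$. The exponents of $M$ in its coordinates are distinct modulo $n+1$, so this point lies in $A$ by Lemma 5(i).

Next, if a point of $A$ has $k$ equal coordinates, then $C_2k^\gamma\le V\le\rho C_1$, and so $k\le k_0$. Hence at most $(K+1)k_0\le n/2$ of its coordinates are grid values.

Lemma 6 gives $n+T=\Omega(n\log K)$. Together with $T\ge n$, this proves the lower bound for Region III and for the decoy game.

**Step 2: An exact algorithm.** By Lemma 2, only one price varies, and each facility has at most two breakpoints in this price. Sort all breakpoints. On each resulting open interval, $r$ and $H$ in (1) are linear combinations of a fixed list of powers of the price. At a breakpoint, $(r,H)$ ranges over a point or a line segment.

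One sweep computes all coefficients and segments, with $O(1)$ updates per breakpoint. On each of these $O(n)$ pieces, we maximize the right-hand side of (1) subject to $r>0$. This is a semialgebraic problem of constant size, and we record a maximizer if there is one.

If $V>0$, the best recorded point gives an optimal strategy by Lemma 2. If no positive value is recorded, then $V=0$ and any strategy is optimal. The total time is $O(n\log n)$.

**Step 3: Analysis of Algorithm 1.** We first bound the running time. If $\beta<1$, then $G$ is continuous, equals $\sum_iw_i$ near $0$, and tends to $0$ at infinity. So $Q\equiv0$ exactly if $\sum_iw_i\le W$. Otherwise, median search solves $G(\bar\sigma)=W$. If $\beta=1$, take $\bar\sigma=\max_i\delta_i$. In this case $Q\equiv0$ exactly if $\bar\sigma\le0$.

Line 2 takes $O(\log(2n/k))$ rounds of splitting at medians, each in linear time. It also assigns each breakpoint in $(0,\bar\sigma]$ to an interval or an endpoint.

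On an interval, $D_0$ is a constant plus $\sum_{i\notin I}\omega_i$. It is thus a linear combination of fixed powers of $\sigma$, and one sweep computes its coefficients for all intervals in time $O(n)$. Line 4 then solves $O(n)$ problems of constant size. The total time is $O(n\log(2n/k))$.

We next bound the ratio. If $Q\equiv0$, then $V=0$ by Lemma 7. Otherwise, consider an interval $(\sigma',\sigma'']$. We have $D_i\ge0$ for $i\in I$, and also

$$D_0(\sigma)=G(\sigma'')-W+\sum_{i\notin I}\big(\omega_i(\sigma)-\omega_i(\sigma'')\big)\ge0.$$

These at most $k+1$ functions sum to $G-W$. Hence every score at $\sigma$ is at most $Q(\sigma)$, which is bounded by Lemma 7. Moreover, for each $\sigma$ there is a $j$ with $D_j(\sigma)\ge(G(\sigma)-W)/(k+1)$.

For $m\ge1$, the definition of $\chi$ gives $\chi(D/m)\ge\chi(D)/m^\gamma$, where for $\beta=1$ we use $W=0$. So the selected point $\hat\sigma$ satisfies

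$$Q(\hat\sigma)\ge\frac{\sup Q}{2(k+1)^\gamma}.$$

By Lemma 7, the output has ratio at most $C'k^\gamma$, for a constant $C'$.

If $\rho\ge C'$, run Algorithm 1 with $k=\min\{n,\lfloor(\rho/C')^{1/\gamma}\rfloor\}$. If $\rho<C'$, run the exact algorithm. In both cases the time is $O(n\log(2+n/\rho^{1/\gamma}))$, which matches Step 1. ∎
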